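# The Right to Be Forgotten with a Shared Secret: Key Size–Utility Tradeoffs for Local Redaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask what local redaction mechanisms gain when the data owners share a secret key. Consider $n$ samples of a binary Markov chain whose rare state is entered with small probability $\alpha$ and persists with probability $a$. With a key taking $m$ values, the least expected number of redactions needed to forget the initial sample is $\Theta(1+r^{-m}\min\{n,\log(1/\alpha)\})$, where $r=\log(1+1/a)/\log(1+a)$. This law extends to larger alphabets. Without a key, we find the optimum up to an additive constant and exhibit a phase transition at $a=1/e$. With an unrestricted key, we find it up to a vanishing error.

## I. Introduction

Data protection law lets individuals demand that a record about them be erased. If the record is correlated with others, some of those must be withheld too. The records that people most want forgotten often describe rare events, such as a hospital stay, and a rare event that lasts for several time steps leaves a conspicuous trace.

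Pufferfish privacy [3] and inferential privacy [4] quantify such leakage. For Markovian data, a sequential mechanism that reads the sensitive sample achieves perfect privacy with a bounded expected number of redactions [6], [7]. Centralized deletion under database dependencies is studied in [8].

The closest work concerns local redaction mechanisms (LRMs), in which each sample is released or erased separately. Massny, Bitar, Ye and El Rouayheb showed in [2] that LRMs can improve on erasing a fixed window, a baseline modeled on the Markov quilt mechanism [5]. In [1], they characterized the optimal LRM for a binary chain through a Markov decision process (MDP), which they evaluated numerically.

An LRM is restricted in two ways: each owner sees only one sample, and the owners toss independent coins. Distributed operation requires only the first, because the owners can agree on a secret before any data exist. We therefore ask: *how many redactions does a shared secret save, and how large must it be?*

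Secretly correlated noise is known to help in private summation [9], [10], where it cancels in the aggregate. Erasures cannot cancel, and we know of no corresponding result for them. Our mechanisms borrow two ideas. One is to always suppress the revealing value and to suppress the other at random [1], [2], [11]. The other is to hide an event among a random number of dummies, as in private padding [12].

*Contributions:* For rare events, we determine the optimal number of redactions for every key size up to constant factors. Each additional key value divides it, in order of magnitude, by an explicit number $r$, until it is bounded. We also solve the keyless problem of [1] in closed form up to an additive constant. It follows that the optimal LRM can be improved by an unbounded factor without any owner seeing a second sample.

## II. Problem Setting and Definitions

*Notation:* We write $[h]=\{1,\dots,h\}$, with $[0]=\emptyset$, and $(g,h]=[h]\setminus[g]$. The point mass at a set $\mathcal U$ is $\delta_{\mathcal U}$. Inequalities between measures are pointwise. A random set has a *product law* if it includes its elements independently. Logarithms are natural unless a base is shown.

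*Problem formulation:* Let $X_0,X_1,\dots$ be a stationary Markov chain on $\{0,1\}$ that moves from $0$ to $1$ with probability $\alpha$ and from $1$ to $0$ with probability $\beta$. Put $a=1-\beta$ and $\pi=\Pr(X_t=1)=\alpha/(\alpha+\beta)$. We write $P_x$ for probability given $X_0=x$.

The sample $X_0$ is to be forgotten. A mechanism maps $\mathbf X=(X_1,\dots,X_n)$ to $\mathbf Y$, where $Y_t\in\{X_t,\star\}$ and $\star$ denotes a redaction.

**Definition 1 (Keyed LRM).** An *$m$-keyed LRM* draws a key $K\in[m]$, independently of the data and with any distribution, and satisfies
$$\Pr(\mathbf Y=\mathbf y\mid \mathbf X=\mathbf x,K=k)=\prod_{t=1}^n\Pr(Y_t=y_t\mid X_t=x_t,K=k).$$

The observer knows the mechanism but not the value of $K$. The case $m=1$ is the model of [1].

**Definition 2 (Privacy and cost).** A mechanism is *private* if, for all $\mathbf y$,
$$e^{-\epsilon}P_0(\mathbf Y=\mathbf y)\le P_1(\mathbf Y=\mathbf y)\le e^{\epsilon}P_0(\mathbf Y=\mathbf y).$$
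Its *cost* $C$ is the expected number of redactions. The infimum of the cost over private $m$-keyed LRMs is $C_m$, and $C_\infty=\inf_m C_m$.

The utility in [1] is $\nu=1-C/n$.

We fix $\beta\in(0,1)$ and $\epsilon>0$, and assume throughout that $\alpha>0$ is sufficiently small in terms of them. **Implied constants depend only on $\beta$ and $\epsilon$, never on $\alpha$, $n$ or $m$.** We have $P_x(X_t=1)=\pi+(x-\pi)(a-\alpha)^t$. Hence $P_0(X_t=1)$ increases with $t$, and for $t\ge1$,
$$\alpha\le P_0(X_t=1)\le\pi=O(\alpha),\qquad P_1(X_t=1)\ge\max\{a^t,\pi\}.\tag{1}$$

*Definitions:* Let
$$N=\min\{n,\log(1/\alpha)\},\qquad r=\frac{\log(1+1/a)}{\log(1+a)}>1,\qquad 
\kappa=\begin{cases}ea&a\le 1/e,\\ 1/\log(1/a)&a>1/e.\end{cases}$$
Let $\tau=\min\{t\ge1: 1-a^t\ge e^{-\epsilon}\}$. For $\theta>1$, put
$$b_t(\theta)=\begin{cases}1&t<\tau,\\ a^t/(\theta-1+a^t)&t\ge\tau,\end{cases}\qquad B=\sum_{t=1}^n b_t(e^\epsilon).$$
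Note that $B=\Theta(1)$.

## III. Main Results

We begin with the optimum that a key has to beat.

**Theorem 1 (No key).** $C_1=\min\{an,\ \kappa\log(1/\alpha)\}+O(1)$.

On a long chain, this cost is unbounded as the event becomes rarer. A key removes the growth.

**Theorem 2 (Unrestricted key).** $C_\infty=B+O(\alpha\log(1/\alpha))$.

The converse of Theorem 2 uses only the privacy of each $Y_t$ by itself. Thus, with a key, protecting the whole output costs asymptotically no more than protecting its coordinates one at a time.

Our main result describes all key sizes in between.

**Theorem 3 (Key size–utility tradeoff).** For all $m,n\ge1$,
$$C_m=\Theta\left(1+r^{-m}N\right).\tag{2}$$
Moreover, if $j=m-\log_rN\ge1$, then
$$C_m= B+O\left(1/j+\alpha\log(1/\alpha)\right).\tag{3}$$
If the key must be uniform on $[m]$, the optimal cost is instead $\Theta(1+N/m)$.

Theorems 2 and 3 give a sharp threshold for the key size.

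**Corollary 1.** Let $\alpha\to0$, with $n$ and $m$ varying arbitrarily. If $m-\log_rN\to+\infty$, then $C_m-C_\infty\to0$. If $m-\log_rN\to-\infty$, then $C_m/C_\infty\to\infty$.

The law (2) is not special to binary data.

**Theorem 4 (Larger alphabets).** Consider a stationary chain on a finite alphabet $\{0\}\cup\mathcal A$ that moves from $0$ to $z\in\mathcal A$ with probability $\alpha\rho_z$, for a fixed positive probability vector $\rho$. Suppose that the transitions within $\mathcal A$ form a fixed irreducible matrix $A$ with spectral radius $a\in(0,1)$. Require privacy between every pair of values of $X_0$. Then (2) holds for small $\alpha$, with constants depending on $A$, $\rho$ and $\epsilon$.

## IV. Optimal Keyed Local Redaction Mechanisms

Section IV-A reduces mechanism design to the choice of a random set and proves Theorem 2. Section IV-B determines what a single key value can contribute and proves Theorem 3. Section IV-C interprets the results. Theorems 1 and 4 are proved in Appendices C and D.

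### A. General Properties

Every keyed LRM has a *mask* $\mathcal S\subseteq[n]$, the set of positions whose coins would redact a $0$. The mask is independent of the data and has a product law given $K$. It satisfies
$$\{t:Y_t\ne0\}=\mathcal S\cup\{t\in[n]:X_t\ne0\},\qquad C\ge(1-\pi)\,\mathbb E|\mathcal S|.\tag{4}$$

Conversely, take a window length $w\le n$ and a law $\mu$ on subsets of $[w]$. The *mask mechanism* draws $\mathcal S\sim\mu$ and redacts $X_t$ exactly when $t\in\mathcal S$, or when $t\le w$ and $X_t\neq0$. Its cost is at most $\mathbb E|\mathcal S|+\pi w$. If $\mu$ is a mixture of $m$ product laws, it is an $m$-keyed LRM.

Given $X_0=1$, the number $G$ of leading ones in $X_1,X_2,\dots$ satisfies $\Pr(G\ge h)=a^h$. The mask must hide this run.

**Definition 3 (Stability).** Let $p_h=\Pr(\min\{G,w\}=h)\le a^h$, and let $\mu^h$ be the law of $\mathcal S\cup[h]$. A law $\mu$ on subsets of $[w]$ is *$(\theta,w)$-stable* if $\mathcal S\supseteq[\min\{\tau-1,n\}]$ almost surely and
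$$\sum_{h=0}^w p_h\,\mu^h\le\theta\mu .$$

**Lemma 1.** If $\mu$ is $(\theta,w)$-stable, the mask mechanism satisfies
$$e^{-\epsilon}P_0(\mathbf Y=\mathbf y)\le P_1(\mathbf Y=\mathbf y)\le\left[\frac{\theta}{(1-\alpha)^{w+1}}+\mathbb 1\{w<n\}\frac{a^w}{\alpha\,\mu([w])}\right]P_0(\mathbf Y=\mathbf y).$$

The first term accounts for runs that end inside the window, and the second for runs that outlast it. The proof is in Appendix A.

For the rest of this section, except in the numerical example, we take
$$w=\min\left\{n,\left\lceil\frac{3\log(1/\alpha)}{\log(1/a)}\right\rceil\right\}=\Theta(N),\qquad \theta=(e^\epsilon-\alpha)(1-\alpha)^{w+1}.\tag{5}$$
By Lemma 1, every $(\theta,w)$-stable law with $\mu([w])\ge\alpha$ then gives a private mechanism. Both $\pi w$ and $e^\epsilon-\theta$ are $O(\alpha\log(1/\alpha))$.

*Proof of Theorem 2.* For the converse, let $q_t=\Pr(t\in\mathcal S)$. By (1), (4) and privacy,
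$$a^t+(1-a^t)q_t\le P_1(Y_t\ne0)\le e^\epsilon P_0(Y_t\neq0)\le e^\epsilon(q_t+\pi).$$
Thus $q_t\ge b_t(e^\epsilon)-O(\alpha)$ for $t\ge\tau$. For $t<\tau$, the event $\{Y_t=0\}$ gives
$$(1-\pi)(1-q_t)\le e^\epsilon(1-a^t)(1-q_t),$$
which forces $q_t=1$ for small $\alpha$. Sum over $t\le w$ and apply (4). The terms of $B$ with $t>w$ total $O(\alpha^3)$.

For achievability, let $T$ be a nonnegative integer with $\Pr(T\ge t)=b_t(\theta)$ for $t\geq 1$, independent of $G$. For $t\ge\tau$,
$$\Pr(\max\{T,G\}\ge t)=a^t+(1-a^t)b_t(\theta)=\theta\Pr(T\ge t).\tag{6}$$
Taking the maximum with $G$ therefore multiplies every point mass and tail from $\tau$ onward by $\theta$, and it reduces the mass at $\tau-1$. So the law of $[\min\{T,w\}]$ is $(\theta,w)$-stable.

Mixing in $\delta_{[w]}$ with weight $\alpha$ preserves stability. The resulting mechanism is private, uses at most $w+1$ key values, and costs at most
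$$\sum_{t\le w}b_t(\theta)+(\alpha+\pi)w\le B+O(\alpha\log(1/\alpha)).\qquad\blacksquare$$

This construction spends one key value on each run length. Three questions remain.

- **(Q1) How well can independent coins imitate a run?**
- **(Q2) How many run lengths can one key value serve?**
- **(Q3) How should the key be distributed?**

### B. Decomposition into Scales

We show that one key value can serve the run lengths from $g$ to about $rg$, and no more.

For the converse, put
$$L=\min\left\{n,\left\lfloor\frac{\log(1/\alpha)}{2\log(1/a)}\right\rfloor\right\}=\Theta(N),\qquad c=\frac{\beta e^{-\epsilon}}8 .$$
Given an integer $d\ge1$, let $\mathcal E_g$ be the family of sets $\mathcal U$ with $[g]\subseteq\mathcal U\subseteq[L]$ and $|\mathcal U|\le g+d$. A mask law *covers* $g$ if $\Pr(\mathcal S\cap[L]\in\mathcal E_g)\ge ca^g$.

**Lemma 2 (Range of a key value).** There is a constant $c_1>0$ such that, if a product law covers both $g$ and $h$ with $d\le g<h\le L$, then $h\le rg+c_1\sqrt{dg}$.

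For achievability, let $g_*\ge\tau$ be a sufficiently large integer constant, and let $g_*\le g<w$. Define
$$g_1=g,\qquad g_{k+1}=\min\{w,\lfloor rg_k-\sqrt{g_k}\rfloor\},$$
stopping at the first $J$ with $g_J=w$. For $1\le k<J$, let $\mu_k$ be the product law that includes all of $[g_k]$, each element of $(g_k,g_{k+1}]$ with probability $a/(1+a)$, and nothing else. Let $\mu_J=\delta_{[w]}$. A mask drawn from $\mu_k$ has at most $rg_k$ elements.

**Lemma 3 (Extension).** There is a constant $c_2$ such that
$$J\le\log_r(w/g)+c_2,\qquad \sum_k 1/g_k=O(1/g),\qquad\sum_kg_k=O(w).$$
If $\theta\ge e^{\epsilon/4}$ and $\mu_0$ is $(\theta,g)$-stable, then every mixture $\sum_{k=0}^Jv_k\mu_k$ with $v_k\ge g_k^{-2}$ for all $k\ge1$ is $(\theta,w)$-stable.

Both lemmas are proved in Appendix B.

*Proof of Theorem 3.* **Lower bound in (2).** Take a private $m$-keyed LRM of cost $C$, and let $d=\lceil4C\rceil$. Theorem 2 gives $C=\Omega(1)$, so $d=O(C)$. By (4), $\mathbb E|\mathcal S|\le2C$, and hence $\Pr(|\mathcal S|\le d)\ge1/2$.

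Let $\mathcal U=\{t\le L:Y_t\ne0\}$ and $g\in[L]$. Under $P_1$, the nonzero samples in $[L]$ are exactly those in $[g]$ with probability at least $\beta a^g(1-\alpha)^L\ge\beta a^g/2$. Under $P_0$, all samples in $[L]$ are zero except with probability at most $\alpha L$. Therefore
$$\frac{\beta a^g}4\le P_1(\mathcal U\in\mathcal E_g)\le e^\epsilon\left[\Pr(\mathcal S\cap[L]\in\mathcal E_g)+\alpha L\right].$$
Since $\alpha L\le c\sqrt\alpha\le ca^g$, the mask law covers $g$. It is an average of the product laws of the key values, so every $g\in[L]$ is covered by some key value.

Define $h_0=d$ and $h_{i+1}=\lfloor rh_i+c_1\sqrt{dh_i}\rfloor+1$. By Lemma 2, no key value covers two of these numbers. There are only $m$ key values, so $h_m>L$. On the other hand, $h_i\ge dr^i$ implies
$$h_{i+1}\le rh_i\left(1+(c_1+1)r^{-i/2}\right).$$
The product of the factors in parentheses converges, so $h_m=O(dr^m)$. Thus $C=\Omega(r^{-m}N)$.

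**Upper bound in (2).** Let $g=\max\{g_*,\lceil wr^{c_2+1-m}\rceil\}$. If $g\ge w$, use the mask law $\delta_{[w]}$. Otherwise apply Lemma 3 with $\mu_0=\delta_{[g]}$, with $v_k=g_k^{-2}$ for $k\ge1$, and with the remaining weight on $\mu_0$. This uses $J+1\le m$ key values. It is private because $v_J=w^{-2}\ge\alpha$. In both cases the cost is $g+O(1)$ or less, which is $O(1+r^{-m}N)$.

**Proof of (3).** The lower bound is Theorem 2. For bounded $j$, the upper bound follows from (2). For large $j$, let $g=\lfloor j/2\rfloor\ge g_*$. If $g\ge w$, the mechanism of Theorem 2 uses at most $w+1\le m$ key values.

Otherwise let $\mu_0$ be the law of $[\min\{T,g\}]$, which is $(\theta,g)$-stable by (6). Extend it with $v_k=g_k^{-2}$. The number of key values is at most
$$g+1+J\le j/2+\log_rN+O(1)\le m.$$
The cost is at most $\sum_{t\le g}b_t(\theta)+\sum_k r/g_k+\pi w$, which gives (3).

**Uniform keys.** Some key value covers $L$. Its inclusion probabilities on $[L]$ have product at least $ca^L$, so by the AM–GM inequality their sum is at least $caL$. This value has probability $1/m$, so the cost is $\Omega(1+N/m)$.

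For the upper bound with $m\ge2$, take the construction for (2) with $\lfloor m/2\rfloor$ values. If it has more than one component, round $v_1,\dots,v_J$ up to multiples of $1/m$. Their sum stays at most $1/2+\sum_kg_k^{-2}\le1$, so Lemma 3 applies and a uniform key can select the component. The bound on the cost grows by at most $(r/m)\sum_kg_k=O(N/m)$, and $r^{-m/2}=O(1/m)$. The case $m=1$ is (2). $\blacksquare$

### C. Interpretation and Example

The number $r$ has a simple origin. Suppose that a product law includes $[g]$ and should give the intervals $[h]$, for $g\le h\le g'$, probabilities proportional to $a^h$. Every coin in $(g,g']$ must then have odds $a$. If no later position is included, $[h]$ has probability $a^{h-g}(1+a)^{-(g'-g)}$. This is at least $a^h$ exactly when $g'\le rg$.

The variable $T$ in (6) can be read as padding. It is distributed as the maximum of $\tau-1$ and the lengths of $I$ independent dummy runs, where $\Pr(I=i)=(1-1/\theta)\theta^{-i}$. A real event adds one more run.

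The gain is visible at moderate parameters. Take the chain evaluated in [1] and [2], with $\alpha=0.01$, $\beta=0.8$ and $n=10$, and let $\epsilon=\log3$. Appendix E shows that
$$C_1>0.6,\qquad C_6<0.18 .$$

## V. Discussion and Conclusion

The three questions have the following answers.

**(Q1) Independent coins.** On a long chain, it is optimal up to $O(1)$ redactions to erase zeros with probability $\min\{1,ea\}$ throughout the window, after a short fully erased prefix. Erasing a fixed window costs $\log(1/\alpha)/\log(1/a)+O(1)$. Hence the optimal mechanism of [1] saves a constant fraction of this baseline when $a<1/e$, and only a bounded number of samples when $a\ge1/e$.

**(Q2) The range of a key value.** One value serves run lengths spanning a factor $r$. For the chain of the example, $r\approx9.8$.

**(Q3) The key distribution.** It should be strongly biased. On a long chain, bounded cost takes about $\log_r\log(1/\alpha)$ values of a biased key, but order $\log(1/\alpha)$ values of a uniform key.

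With a key, locality has a bounded price. Any private redaction mechanism, even one that reads all of $X_0,\dots,X_n$, has $P_1(Y_t\ne0)\ge a^t$, and thus $P_0(Y_t=\star)\ge e^{-\epsilon}a^t-\pi$. When $\tau=1$, we have $B\le\sum_{t\le n}a^t/(e^\epsilon-1)$. Keyed LRMs then come within a factor $1/(1-e^{-\epsilon})$ of the centralized optimum as $\alpha\to0$.

Secrecy is essential. If the observer learns $K$, for instance from a colluding owner, each component must be private by itself and the optimum returns to $C_1$. We have not determined the leading constant in (2) for fixed $m\ge2$, or the exact value of $C_\infty$ when neither state is rare.

## Appendix A: Proof of Lemma 1

*Lower bound.* If $n<\tau$, everything is redacted. Otherwise $\mathbf Y$ is a function of $\mathcal S$ and $X_\tau,\dots,X_n$. By the Markov property, it suffices to show $P_1(X_\tau=x)\ge e^{-\epsilon}P_0(X_\tau=x)$ for both $x$. For $x=1$ this follows from (1). For $x=0$, conditioning on the first zero gives
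$$P_1(X_\tau=0)=\sum_{h=0}^{\tau-1}\beta a^hP_0(X_{\tau-h-1}=0)\ge(1-a^\tau)P_0(X_\tau=0),$$
and $1-a^\tau\ge e^{-\epsilon}$.

*Upper bound.* Write $\mathbf Y=F(\mathbf X,\mathcal S)$. Inside the window, a nonzero sample and a masked sample produce the same output. For $h\le w$, the Markov property therefore gives
$$\begin{aligned}P_1(\mathbf Y=\mathbf y\mid G=h)&=P_0\big(F(\mathbf X,\mathcal S\cup[h])=\mathbf y\mid X_1=\dots=X_{h+1}=0\big)\\&\le(1-\alpha)^{-w-1}P_0\big(F(\mathbf X,\mathcal S\cup[h])=\mathbf y\big).\end{aligned}$$
If $w=n$, the bound for $h=w$ also holds given $G>w$, since everything is redacted. Summing with weights at most $p_h$ and applying stability gives the first term.

If $w<n$, the event $\{G>w\}$ remains, and its probability is at most $a^w$. On this event, the output is $w$ redactions followed by the chain started from $X_{w+1}=1$. The output has the same law under $P_0$ given $\{\mathcal S=[w],X_{w+1}=1\}$. By (1), that event has probability at least $\alpha\mu([w])$. This gives the second term. $\blacksquare$

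## Appendix B: Proofs of Lemmas 2 and 3

*Proof of Lemma 2.* Let $\ell=h-g$, and let $\bar q$ be the average of the inclusion probabilities $q_t$ over $(g,h]$. Covering $h$ requires including all these positions, so AM–GM gives
$$ca^h\le\prod_{t\in(g,h]}q_t\le\bar q^{\,\ell}.$$
Covering $g$ requires including at most $d$ of them. For $z\in(0,1)$, Markov's inequality and AM–GM give
$$ca^g\le z^{-d}\,\mathbb E\,z^{|\mathcal S\cap(g,h]|}\le z^{-d}\big(1-(1-z)\bar q\big)^\ell .$$
With $u=(cz^da^g)^{1/\ell}$, these imply $\bar q\ge au$ and $1-(1-z)\bar q\ge u$. Hence $(1-z)(1+a)u\le1$, that is,
$$\ell\log\big((1-z)(1+a)\big)\le g\log(1/a)+d\log(1/z)+\log(1/c).$$

Put $x=g/d\ge1$, $z_0=1-(1+a)^{-1/2}$ and $z=z_0/x$. By concavity, $\log(1-z)\ge-\log(1+a)/(2x)$. Also $(1-1/(2x))^{-1}\le1+1/x$ and $\log(1/a)=(r-1)\log(1+a)$. Therefore
$$\frac\ell d\le\left(1+\frac1x\right)\left[(r-1)x+\frac{\log(x/(cz_0))}{\log(1+a)}\right]\le(r-1)x+c_1\sqrt x$$
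for a suitable constant $c_1$. Multiplying by $d$ proves the claim. $\blacksquare$

*Proof of Lemma 3.* For large $g_*$ and $k\le J-2$,
$$g_{k+1}\ge rg_k\big(1-2g_k^{-1/2}\big)\ge\sqrt r\,g_k .$$
This geometric growth gives the two bounds on sums. It also shows that $\prod_k(1-2g_k^{-1/2})$ is bounded below by a positive constant. Hence $w\ge g_{J-1}=\Omega(gr^J)$, which bounds $J$.

For stability, we split $\sum_{i,h}v_ip_h\mu_i^h$ into three groups.

1. The terms with $i=0$ and $h\le g$ sum to at most $\theta v_0\mu_0$, by the stability of $\mu_0$.
2. For each $i\ge1$, the terms with $h\le g_i$ sum to at most $v_i\mu_i$, because $\mu_i^h=\mu_i$.
3. Every other term has $h\in(g_k,g_{k+1}]$ and $i\le k$, for some $1\le k<J$.

For the third group, put
$$\eta_k=a^{g_k}(1+a)^{g_{k+1}-g_k}\le(1+a)^{-\sqrt{g_k}},$$
where the inequality uses $(1+a)^{r-1}=1/a$. We claim that $p_h\mu_i^h\le\eta_k\mu_k$.

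If $i=k$, then $\mu_k^h$ is $\mu_k$ conditioned on $\mathcal S\supseteq[h]$. Hence
$$p_h\mu_k^h\le a^h\left(\frac{1+a}a\right)^{h-g_k}\mu_k\le\eta_k\mu_k .$$
If $i<k$, then $\mu_i^h=\delta_{[h]}$, and the claim follows from
$$\mu_k([h])=a^{h-g_k}(1+a)^{-(g_{k+1}-g_k)}=a^h/\eta_k .$$

For each $k$ there are at most $rg_k$ values of $h$, and $\sum_iv_i=1$. These terms therefore total at most $rg_k\eta_k\mu_k$. For large $g_*$,
$$rg_k\eta_k\le(e^{\epsilon/4}-1)g_k^{-2}\le(\theta-1)v_k .\tag{7}$$
Adding the three groups proves the stability inequality. Every component contains $[\tau-1]$, since $g\ge\tau$. $\blacksquare$

## Appendix C: Proof of Theorem 1

For an LRM, let $q_t=\Pr(Y_t=\star\mid X_t=0)$. Put $Q_t=\sum_{s\le t}q_s$ and $Z_t=\prod_{s\le t}(q_s/a)$, with $Q_0=0$ and $Z_0=1$.

*Converse.* We first show that privacy implies
$$e^{-\epsilon}\le Z_n+\frac\alpha a\sum_{t=0}^{n-1}Z_t .\tag{8}$$
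The argument is a linearized form of the leakage recursion in [1]. Let $D_t=1-e^\epsilon\frac\alpha a\sum_{s=0}^{t-1}Z_s$. If $D_n\le0$, then (8) holds, so assume that all $D_t>0$.

Let $\sigma_t(x)$ be the value of the signed measure $P_1-e^\epsilon P_0$ on the event $\{Y_1=\dots=Y_t=\star,\ X_t=x\}$. We claim that
$$\sigma_t(1)\ge a^tD_t,\qquad\sigma_t(0)\ge-e^\epsilon a^tZ_t .$$
Both are equalities at $t=0$. Suppose that they hold at $t-1$. The event $\{Y_1=\dots=Y_{t-1}=\star,\ X_t=1\}$ then has signed measure
$$a\sigma_{t-1}(1)+\alpha\sigma_{t-1}(0)\ge a^tD_t>0.$$
Releasing $X_t=1$ with positive probability would thus violate privacy. So this value is always redacted, and the first bound follows. The second follows from
$$\sigma_t(0)=q_t\big[\beta\sigma_{t-1}(1)+(1-\alpha)\sigma_{t-1}(0)\big]\ge-q_te^\epsilon a^{t-1}Z_{t-1}.$$
Privacy of the fully redacted output requires $\sigma_n(0)+\sigma_n(1)\le0$, which gives (8).

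The function $\log(q/a)/q$ attains its maximum $1/\kappa$ on $(0,1]$ at $q^*=\min\{1,ea\}$. Hence $q/a\le e^{q/\kappa}$ on $[0,1]$, and for $t\geq1$,
$$Z_t\le\frac{q_t}ae^{Q_{t-1}/\kappa}\le\frac1a\int_{Q_{t-1}}^{Q_t}e^{u/\kappa}\,du .$$
Using this in the sum in (8), and AM–GM for $Z_n$, we obtain
$$e^{-\epsilon}\le\left(\frac{Q_n}{an}\right)^n+\frac\alpha a\left[1+\frac\kappa a\left(e^{Q_n/\kappa}-1\right)\right].\tag{9}$$
One of the two terms is at least $e^{-\epsilon}/2$. In the first case, $Q_n\ge an-a(\epsilon+\log2)$. In the second, $Q_n\ge\kappa\log(1/\alpha)-O(1)$. The converse follows from $C\ge(1-\pi)Q_n$.

*Achievability.* Use a product mask on a window of length $w=O(\log(1/\alpha))$, with $q_t=1$ for $t\le s$, where $s\ge\tau$ is a large constant. If $n\le2s$, simply redact everything.

For a product law, $\mu^h\le\mu/(q_1\cdots q_h)$. So $\mu$ is stable with $\theta=1+\sum_{h=s+1}^w1/Z_h$. Also, the second term in Lemma 1 equals $\mathbb 1\{w<n\}/(\alpha Z_w)$. For privacy, it suffices that this term and $\theta-1$ tend to zero as $s\to\infty$, uniformly in $\alpha$ and $n$.

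First take $q_t=q^*$ for $t>s$, and
$$w=\min\left\{n,\ s+\left\lceil\frac{\log(1/\alpha)}{\log(q^*/a)}\right\rceil\right\}.$$
Then $Z_h=a^{-s}(q^*/a)^{h-s}$ for $h\ge s$, so both quantities are $O(a^s)$. The cost is at most $\kappa\log(1/\alpha)+O(1)$.

If $an<\kappa\log(1/\alpha)$, take instead $w=n$ and, for $t>s$,
$$q_t=a\,\frac{f(t)}{f(t-1)},\qquad f(t)=(s+\min\{t,n-t\})^2 .$$
Here $q_t\le a(1+1/s)^2\le1$ for large $s$. Since $Z_h=a^{-s}f(h)/f(s)$ for $h\ge s$, we have $\theta-1=O(s^2a^s)$. Finally,
$$\frac{f(t)}{f(t-1)}=1+\log\frac{f(t)}{f(t-1)}+O\left(\frac1{f(t)}\right).$$
The logarithms telescope to $\log(f(n)/f(s))<0$, and the errors have a bounded sum. So the cost is at most $an+O(1)$. $\blacksquare$

## Appendix D: Proof of Theorem 4

The stationary masses on $\mathcal A$ are at most the entries of $\alpha\rho(I-A)^{-1}$. Thus $\pi=\Pr(X_t\ne0)=O(\alpha)$, and (4) still holds.

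*Converse.* Let $P_1$ now denote the law when $X_0$ is drawn from the normalized left Perron vector of $A$. Privacy implies $P_1\le e^\epsilon P_0$ on outputs. Under $P_1$, the number of leading nonzero samples has tail exactly $a^h$. In particular, $a\le e^\epsilon(\Pr(1\in\mathcal S)+\alpha)$, so $C=\Omega(1)$. The proof of the lower bound in (2) uses only these facts, (4), and the probability $\alpha$ of leaving $0$. It applies unchanged with $\beta=1-a$.

*Achievability.* Use the mask mechanism from the upper bound in (2), with the window length in (5). It suffices to show $e^{-\epsilon/2}P_0\le P_x\le e^{\epsilon/2}P_0$ on outputs for each $x\in\mathcal A$.

Let $G_x$ be the number of leading nonzero samples under $P_x$. Since $A$ has a positive right eigenvector, $\Pr(G_x\ge h)=(A^h\mathbf 1)_x=O(a^h)$. With $\mu_0=\delta_{[g]}$, the proof of Lemma 3 uses the run length only through $p_h\le a^h$. An extra constant factor is absorbed in (7) by enlarging $g_*$. The mask law is therefore stable with $\theta=e^{\epsilon/4}$ for every $G_x$.

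The upper bound of Appendix A now applies, treating each value $z\in\mathcal A$ of $X_{w+1}$ separately on the event $\{G_x>w\}$. Since $P_0(X_{w+1}=z)\ge(1-\alpha)^w\alpha\rho_z$, it gives the factor
$$e^{\epsilon/4}(1-\alpha)^{-w-1}+O(\alpha)\le e^{\epsilon/2}.$$

For the other direction, decompose according to the last visit to $0$. For $z\in\mathcal A$,
$$P_0(X_{2s}=z)\le\alpha\sum_{i\ge0}(\rho A^i)_z,\qquad P_x(X_{2s}=z)\ge\Pr(G_x<s)(1-\alpha)^{2s}\,\alpha\sum_{i=0}^{s-1}(\rho A^i)_z .$$
Also $P_x(X_{2s}=0)\ge\Pr(G_x<s)(1-\alpha)^{2s}$. For a large constant $s$ and small $\alpha$, we get $P_x(X_{2s}=z)\ge e^{-\epsilon/2}P_0(X_{2s}=z)$ for every symbol $z$. Taking $g_*\ge2s$ redacts all earlier samples, so the Markov property transfers this inequality to the outputs. $\blacksquare$

## Appendix E: Verification of the Example

Here $a=0.2$, $\kappa=e/5$ and $\pi=1/81$. The derivation of (9) does not need $\alpha$ to be small. For $Q_n\le0.61$, its right side is below $0.332<1/3$. Hence $C_1\ge(80/81)\cdot0.61>0.6$.

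For the keyed mechanism, take $w=5$ and the mask $[T]$, where $v_t=\Pr(T=t)$ is given by
$$(v_0,\dots,v_5)=(918,63,13,3,1,2)/1000 .$$
Its cost is $(1-\pi)\mathbb ET+5\pi=13.96/81<0.18$. The inequality $P_0\le3P_1$ on outputs holds as in Appendix A, since $\tau=1$.

For the other inequality, note that given the position and value of the first released sample, the remaining output depends on neither $T$ nor $X_0$. It is therefore enough to check the prefixes $\star^t0$ for $0\le t\le5$, and $\star^51$.

Let $u_t$ and $s_t$ be the values of $P_1-3P_0$ on $\{X_t=1\}$ and on $\{T<t,\ X_{T+1}=\dots=X_t=1\}$, respectively. Then $u_0=1$, $s_0=0$, and
$$u_{t+1}=0.19\,u_t-0.02,\qquad s_{t+1}=0.2\,s_t+v_tu_{t+1}.$$
The prefix $\star^t0$ has signed measure $0.8s_t-v_t(2+u_{t+1})$, and $\star^51$ has signed measure $s_6$. Multiplied by $1000$ and rounded, these seven values are
$$-1992,\quad-1.93,\quad-0.18,\quad-1.00,\quad-1.04,\quad-3.78,\quad-0.0076 .$$
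All are negative, so the mechanism is private. $\blacksquare$
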